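# A Short Proof of Fairness and Efficiency in Online Class Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In online class matching, items arrive one at a time and are matched irrevocably to agents who are grouped into classes. The main theorem of Hajiaghayi, Jahan, Sharifi, Shin and Springer concerns the algorithm that sends each item to a uniformly random class that can still use it. It states that this algorithm is non-wasteful and is a $1/2$ approximation to class envy-freeness (CEF), class proportionality (CPROP) and utilitarian social welfare (USW).

We prove this theorem from two counting inequalities. Combining them gives CEF, and combining them after summing over the classes gives CPROP. The proof uses no dummy items, auxiliary random process or calculus. It also avoids a lemma of the original analysis that fails on an instance with two items. Finally, we show that both fairness constants are tight for this algorithm.

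## 1 Introduction

Food banks, advertising exchanges and ride-sharing services must commit each resource before they know what will arrive next. Online bipartite matching is the standard model for such decisions, and its usual objective is the number of matches [5]. When the recipients belong to different communities, it also matters how the matches are shared among them.

Hosseini et al. [4] formalized this concern by partitioning the agents into classes. A class values a bundle of items by the largest matching it could form with that bundle. They asked whether a randomized algorithm can bound the envy between classes while remaining efficient, and Hajiaghayi et al. [3] answered with an algorithm called RANDOM.

The algorithm takes one sentence to describe, but class valuations are not additive, and its analysis in [3] consists of two unrelated arguments. The argument for envy compares a rival's bundle with a bundle padded by dummy items. The argument for proportionality adapts a continuous analysis from [4] and solves an integral equation. This leads to the following question.

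**Question 1.** *Does one elementary argument give both fairness guarantees of RANDOM?*

### 1.1 Our Results

We give such an argument, which proves the main theorem of [3] in full.

**Theorem 1.1** (Randomized algorithm [3, Theorem 1.1]; informal). *RANDOM never wastes an item, and it is simultaneously $\frac12$-CEF, $\frac12$-CPROP and $\frac12$-USW.*

The proof, in Section 3, follows the set of items that a class was eligible to receive when they arrived. Items outside this set are useful only to agents of the class who are already matched. Within the set, no rival expects to win more items than the class does.

| Analysis | CEF | CPROP |
|---|---|---|
| Hajiaghayi et al. [3] | Dummy items and a comparison lemma (see Appendix A) | Independent rounding, a bound from [4] and an integral equation |
| Borst and Springer [2], for a family containing a variant of RANDOM | Random probing of classes, a marking process and LP duality | Not part of their theorem |
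| This paper | Inequalities (1) and (2) | The same inequalities, summed over classes |

*Table 1: The ingredients of each analysis.*

Two further observations are independent of the proof. Section 4 shows that neither fairness constant can be improved for RANDOM. Appendix A gives a counterexample to the comparison lemma of [3]. We do not revisit the impossibility results of [3].

### 1.2 Related Work

**Online Matching.** It is folklore that a maximal matching has at least half the maximum size. Karp et al. [5] showed that choosing a uniformly random free neighbor does no better asymptotically, whereas their RANKING algorithm attains $1-1/e$. Our instance in Section 4 adds a second class to their example for the former rule.

**Fair Division.** The LIKE mechanism of Aleksandrov et al. [1] gives each item to a uniformly random agent who likes it. For additive utilities it is envy-free in expectation [1, Theorem 7]. Our Claim 3.2 is the same symmetry argument, applied to classes whose eligibility changes during the run.

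**Fair Online Matching.** The closest earlier argument is the analysis of the deterministic MATCH-AND-SHIFT algorithm [4, Theorem 1]. It bounds a class's value for a bundle by the number of its matched agents plus the number of items in the bundle liked by its unmatched agents. That bound is used both for envy up to one item and for maximin shares. Our Claim 3.1 is the same bound, written for fractional bundles and with a larger set of items. Membership in the larger set is decided *before* an item's recipient is drawn, which lets the argument of [1] apply. Neither ingredient is new, and our contribution is to show that together they prove both fairness guarantees of RANDOM.

Borst and Springer [2, Theorem 5.1] obtain $\frac\gamma2$-CEF together with $\bigl(1-\frac{e^{\gamma-1}}{\gamma+1}\bigr)$-USW for every $\gamma\in[0,1]$. At $\gamma=1$ their algorithm is RANDOM with a fixed order inside each class. Their CEF proof also covers the relevant edges by agents and items, and it builds the cover through a marking process that handles all $\gamma$. Our cover is read directly from the run and also yields CPROP. We do not recover their trade-off for $\gamma<1$.

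## 2 Model

An instance is a finite bipartite graph $G=(N,M,E)$ with agents $N$ and items $M$. Agent $a$ *likes* item $o$ if $(a,o)\in E$. The agents are partitioned into classes $N_1,\dots,N_k$, and $[k]=\{1,\dots,k\}$.

**Matching.** A *divisible matching* is a matrix $X=(x_{a,o})\in[0,1]^{N\times M}$ whose row and column sums are at most $1$. It is *indivisible* if all entries are $0$ or $1$. An agent is *saturated*, and an item is *assigned*, when the corresponding sum equals $1$.

The *bundle* of class $i$ is the vector $Y_i(X)\in[0,1]^M$ with entries $\sum_{a\in N_i}x_{a,o}$. The $k$ bundles together contain at most one unit of each item. We identify $0/1$ vectors with sets of items.

**Class Valuations.** The value of $X$ to class $i$ is
$$V_i(X)=\sum_{(a,o)\in E:\ a\in N_i}x_{a,o}.$$
The *optimistic valuation* $V_i^*(y)$ of a bundle $y\in[0,1]^M$ is the largest total of nonnegative weights on the edges between $N_i$ and $M$, subject to a load of at most $1$ at each agent and at most $y_o$ at each item $o$. For a set of items, this is the size of a maximum matching between that set and $N_i$.

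### 2.1 Definitions of Fairness

We use the definitions of [3, 4]. Here $X$ is the output of a randomized algorithm, and each condition must hold on every instance.

**Definition 2.1** (Class Envy-Freeness). The algorithm is *$\alpha$-CEF* if $\mathbb E[V_i(X)]\ge\alpha\,\mathbb E[V_i^*(Y_j(X))]$ for all $i,j\in[k]$.

**Definition 2.2** (Class Proportionality). The algorithm is *$\alpha$-CPROP* if $\mathbb E[V_i(X)]\ge\alpha\,\mathrm{prop}_i$ for all $i\in[k]$, where
$$\mathrm{prop}_i=\max_Z\ \min_{j\in[k]}V_i^*(Y_j(Z))$$
and $Z$ ranges over all divisible matchings.

### 2.2 Definitions of Efficiency

**Definition 2.3** (Non-Wastefulness). A matching is *non-wasteful* (NW) if every item liked by an unsaturated agent is assigned.

**Definition 2.4** (Utilitarian Social Welfare). Let $\mathrm{usw}(X)=\sum_iV_i(X)$. A matching $X$ is *$\alpha$-USW* if $\mathrm{usw}(X)\ge\alpha\,\mathrm{usw}(Z)$ for every divisible matching $Z$.

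### 2.3 Online Model

An adversary fixes the graph and the order of the items. The algorithm knows the agents and their classes. It learns the edges of an item on arrival, and must then match or discard that item permanently. Expectations are over the algorithm's random choices.

## 3 Randomized Algorithm

We first recall the algorithm of [3].

> **Algorithm 1: RANDOM.** When item $o$ arrives:
> 1. Let $S_o$ be the set of classes containing an unsaturated agent who likes $o$.
> 2. If $S_o$ is empty, discard $o$.
> 3. Otherwise, draw a class uniformly from $S_o$, and match $o$ to a uniformly random unsaturated agent of that class who likes $o$.

**Restatement of Theorem 1.1** (Formal). *On every instance, the output $X$ of Algorithm 1 is non-wasteful and $\frac12$-USW in every run. Moreover, for all $i,j\in[k]$,*
$$\mathbb E[V_i(X)]\ge\tfrac12\,\mathbb E[V_i^*(Y_j(X))]\qquad\text{and}\qquad\mathbb E[V_i(X)]\ge\tfrac12\,\mathrm{prop}_i.$$

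*Proof.* For a class $i$, let
$$L_i=\{o\in M: i\in S_o\}$$
be the set of items for which it was eligible. Every item of $L_i$ is assigned to some class. An agent of $N_i$ who ends unsaturated was unsaturated throughout, so she likes only items of $L_i$.

**NW and USW.** These two observations give non-wastefulness. Hence every edge meets one of the $2\,\mathrm{usw}(X)$ vertices matched by $X$. Any matching $Z$ has load at most $1$ at each of them, so $\mathrm{usw}(Z)\le2\,\mathrm{usw}(X)$.

Both fairness guarantees follow from the next two claims.

**Claim 3.1.** *In every run, every bundle $y\in[0,1]^M$ satisfies*
$$V_i^*(y)\le V_i(X)+\sum_{o\in L_i}y_o.\tag{1}$$

*Proof.* Take edge weights attaining $V_i^*(y)$. The $V_i(X)$ agents of $N_i$ saturated by $X$ carry at most $1$ each. The other agents of $N_i$ like only items of $L_i$, so together they carry at most $\sum_{o\in L_i}y_o$. $\square$

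**Claim 3.2.** *For every $j\in[k]$,*
$$\mathbb E\bigl[|Y_j(X)\cap L_i|\bigr]\le\mathbb E[V_i(X)].\tag{2}$$

*Proof.* Fix an item $o$ and condition on $S_o$. If $i\notin S_o$, then $o\notin L_i$. If $i\in S_o$, then class $i$ receives $o$ with probability $1/|S_o|$, and class $j$ receives it with at most that probability. Thus $\Pr[o\in Y_j(X)\cap L_i]\le\Pr[o\in Y_i(X)]$. Now sum over $o$. $\square$

**CEF.** Apply (1) to $y=Y_j(X)$, take expectations, and use (2):
$$\mathbb E[V_i^*(Y_j(X))]\le\mathbb E[V_i(X)]+\mathbb E\bigl[|Y_j(X)\cap L_i|\bigr]\le2\,\mathbb E[V_i(X)].$$

**CPROP.** Let $Z$ attain $\mathrm{prop}_i$. Its bundles together contain at most one unit of each item, so summing (1) over them gives
$$k\cdot\mathrm{prop}_i\le\sum_{j=1}^kV_i^*(Y_j(Z))\le k\,V_i(X)+|L_i|.$$
Every item of $L_i$ lies in some $Y_j(X)$, so summing (2) over $j$ gives $\mathbb E[|L_i|]\le k\,\mathbb E[V_i(X)]$. Taking expectations in the display therefore yields $\mathrm{prop}_i\le2\,\mathbb E[V_i(X)]$. $\blacksquare$

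The proof never uses how an agent is selected within the drawn class. The theorem therefore holds for any online rule that selects an unsaturated agent of that class who likes the item.

## 4 Upper Bounds for RANDOM

The welfare constant $\frac12$ is already tight for RANDOM with one class [5]. With two classes, the same is true of both fairness constants.

**Proposition 4.1.** *For every $\alpha>\frac12$, RANDOM is neither $\alpha$-CEF nor $\alpha$-CPROP, even when $k=2$.*

*Proof.* The items arrive in two phases of $2n$ items each. Class 1 consists of a set $A$ of $n$ agents who like every item, and agents $b_1,\dots,b_{2n}$, where $b_t$ likes only the $t$-th item of the first phase. Class 2 consists of $4n$ agents who like every item, so it is always eligible.

Let $R$ be the number of agents $b_t$ who end saturated. Then $V_1(X)\le n+R$. Class 2 receives at least $n-R$ items of the first phase and at least $n$ of the second. Class 1 could match the former to the agents $b_t$ and $n$ of the latter to $A$, so
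$$V_1^*(Y_2(X))\ge2n-R.$$
There is also a matching that gives each class $n$ items of each phase. Class 1 values both of its bundles at $2n$, so $\mathrm{prop}_1\ge2n$. It remains to show that $\mathbb E[R]=o(n)$.

Both classes are eligible throughout the first phase. The number $T$ of first-phase items won by class 1 is therefore binomial, with mean $n$ and variance $n/2$. For $s\le n$, the $s$-th of these items, if it exists, finds at least $n-s+1$ unsaturated agents in $A$. It goes to an agent $b_t$ with probability at most $1/(n-s+2)$. At most $|T-n|$ further first-phase items go to class 1, so
$$\mathbb E[R]\le\sum_{s=1}^n\frac1{n-s+2}+\mathbb E\bigl[|T-n|\bigr]\le\ln(n+1)+\sqrt{n/2}=o(n).\qquad\blacksquare$$

## 5 Discussion & Open Problems

Envy-freeness and proportionality hold for RANDOM for the same reason. Inequality (1) bounds the non-additive valuation by a sum over items before any expectation is taken, and the uniform choice of a class then controls that sum item by item.

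Proposition 4.1 shows that better constants require a different algorithm. Its instance exploits the uniform choice of an agent within a class, which is the step that our proof leaves unrestricted. Can another rule for that step, such as RANKING within each class, raise both fairness guarantees above $\frac12$?

## References

Statement numbers refer to the arXiv versions.

[1] M. Aleksandrov, H. Aziz, S. Gaspers, and T. Walsh. Online fair division: Analysing a food bank problem. In *IJCAI*, 2015. arXiv:1502.07571.

[2] S. Borst and M. Springer. Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408, 2026.

[3] M. Hajiaghayi, S. C. Jahan, M. Sharifi, S. Shin, and M. Springer. Fairness and efficiency in online class matching. In *NeurIPS*, 2024. arXiv:2410.19163.

[4] H. Hosseini, Z. Huang, A. Igarashi, and N. Shah. Class fairness in online matching. In *AAAI*, 2023. arXiv:2203.03751.

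[5] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, pages 352–358, 1990.

## Appendix A: The Dummy-Item Comparison

The CEF proof in [3] forms a set $A_i$ from the items of class $i$. It adds a copy of each item that is liked within the class but arrives after all its neighbors in $N_i$ are saturated. Lemma B.2 of [3] asserts that
$$\mathbb E[V_i^*(A_i)]\ge\mathbb E[V_i^*(Y_j(X))]\qquad\text{for }i\ne j.$$
Its proof compares the probabilities that individual items belong to the two sets, and then appeals to linearity of expectation. This step is not valid for the non-additive function $V_i^*$, and the inequality can fail.

Let class 1 have one agent and class 2 have two, and let two items arrive that everyone likes. Class 2 always receives at least one item, so $V_1^*(Y_2(X))=1$ in every run. With probability $\frac14$ it receives both, and then $A_1$ is empty. In all other runs $V_1^*(A_1)=1$. Hence
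$$\mathbb E[V_1^*(A_1)]=\tfrac34<1=\mathbb E[V_1^*(Y_2(X))].$$

The theorem itself is unaffected, since the proof in Section 3 compares item probabilities only for the additive counts in (2).
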